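# Tracking the Entire Spectrum of a Shift-Structured Covariance Matrix in Sublinear Time Based on Subband Merging and Model Reduction

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider the exponentially weighted $d\times d$ covariance matrix of a fixed number of tapped delay lines and show that its entire spectrum can be kept available at a sublinear cost per sample. A query names any index $k$ and receives the $k$th eigenvalue. If the gap above this eigenvalue is at least $2^{-b}$, it also receives the projections that determine the output of the corresponding subspace or truncated total least-squares filter. For bounded $b$-bit data and $d\le 2^b$, the answers are accurate to $2^{-b}$ at all times. Up to factors polynomial in $b$, a sample costs $d/m$ operations and a query costs $m$, for any chosen $m\le d$. Following an index that moves by at most $V$ per sample costs $\min\{V,\sqrt d\}$, regardless of the dimension of the tracked subspace. The algorithms are deterministic and the costs are worst-case. Under the online matrix-vector conjecture, the exponents in both bounds are optimal. The factors polynomial in $b$ are large, so the results are asymptotic.

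## I. INTRODUCTION

Many adaptive filters are defined through the eigenstructure of a data covariance matrix. The total least-squares (TLS) estimate of an errors-in-variables system comes from the minor eigenvector of the augmented covariance matrix [1]. When the input is poorly exciting, that eigenvector is unreliable, and truncated TLS replaces it with a minor subspace [2]. The dimension $k$ of this subspace can be anywhere between $1$ and the matrix order $d$. For an input that occupies half of the frequency band, it is about $d/2$.

The recursive TLS algorithms of [3]–[5] exploit the shift structure of the input to approximate the minor eigenvector with $\mathcal O(d)$ operations per sample. Arablouei, Doğançay, and Werner [5] lower the count to about $10d$ multiplications. They also point out that the underlying inverse power iteration can fail when the two smallest eigenvalues are close. Subspace trackers such as [6], [7] handle several eigenvectors. They are also approximate, and their cost is at least $d$ times the tracked dimension.

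The true eigendecomposition can be updated by the methods of [8], [9] at a cost that is at least quadratic in $d$. For Toeplitz-like matrices, it can be recomputed in factored form in nearly linear time [10], [11]. Sublinear cost per sample is known for the recursive least-squares filter [12], which requires only the solution of a linear system. We know of no published method that gives access to an arbitrary eigenvalue or spectral projector at a sublinear cost.

In this paper, we determine the complexity of this problem for bounded fixed-point data, up to factors polynomial in the word length and $\log d$. With about $\sqrt d$ operations per sample, any eigenvalue can be retrieved at any time with about $\sqrt d$ further operations. The same holds for the projection of the current data onto any minor subspace that is separated by a gap. The gap affects the cost only through its logarithm. When the index moves at a bounded speed, the cost is polylogarithmic even if the subspace and its complement both have dimension $d/2$. An index defined by a fixed eigenvalue threshold always moves at a bounded speed. We prove matching lower bounds on the worst-case cost under the online matrix-vector (OMv) conjecture [13], which was applied to unstructured least squares in [14].

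The algorithm splits the frequency axis into $2^\ell$ subbands. During the next $2^\ell$ samples, each subband interacts with the other subbands and with the unseen data through only a few directions. We shrink each subband to a small model that preserves a chosen part of the spectrum *for every possible continuation of the data*. We then merge neighboring subbands, halve the time horizon, and repeat.

We borrow displacement generators [15], the low-rank structure of Toeplitz-like matrices in the Fourier domain [16], multipole-accelerated secular equations [9]–[11], [17], the decay of inverses of band matrices [18], and the scheduling of zero-delay convolution [19]. Reducing subsystems before coupling them is the idea behind substructuring methods for static eigenproblems [20]. Our contributions are the joint recursion in time, frequency, and eigenvalue index, the reduction that is valid for all future data, and the resulting bounds.

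## II. SIGNAL AND SYSTEM MODEL

Let $a_n\in\mathbb R^d$ stack the contents of $p$ tapped delay lines, where $p$ is a constant and $a_n=0$ for $n\le0$. Let $S$ be the cyclic down-shift on $\mathbb R^d$, and let the columns of $B\in\mathbb R^{d\times p}$ be the coordinate vectors of the first taps. Then

$$a_n=Sa_{n-1}+Bu_n, \tag{1}$$

where $u_n\in\mathbb R^p$ is obtained from the $p$ new samples and the $p$ outgoing ones. The covariance matrix is

$$\Psi_n=\lambda\Psi_{n-1}+a_na_n^T,\qquad \Psi_n=0\ \text{ for } n\le 0. \tag{2}$$

The shift-structured model of [5] has $p=2$, $d=L+1$, $B=[e_1,e_d]$, and

$$a_n=[x_n,\dots,x_{n-L+1},y_n]^T, \tag{3}$$

where $x_n$ is the noisy input and $y_n$ is the noisy output after weighting.

We make two assumptions, which involve an integer $b$:

A1: The samples are multiples of $2^{-b}$ in $[-1,1]$.

A2: The forgetting factor $\lambda$ is a multiple of $2^{-b}$ in $[1/2,1)$, and $2\le d\le2^b$.

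No statistical assumption is needed.

For a Hermitian matrix $A$, let $\sigma_k(A)$ be its $k$th smallest eigenvalue. We set $\sigma_k=-\infty$ for $k<1$ and $\sigma_k=+\infty$ when $k$ exceeds the order. If $\sigma_k(A)<\sigma_{k+1}(A)$, let $\Pi_k(A)$ be the orthogonal projector onto the first $k$ eigenvectors. Put $X_n=[B,a_n,Sa_n]$.

A *query* $k\in\{1,\dots,d-1\}$ at time $n$ asks for the following quantities, each with error at most $2^{-b}$:

- the eigenvalues $\sigma_k(\Psi_n)$ and $\sigma_{k+1}(\Psi_n)$;
- the $(p+2)\times(p+2)$ matrix $X_n^T\Pi_k(\Psi_n)X_n$, provided that $\sigma_{k+1}(\Psi_n)-\sigma_k(\Psi_n)\ge2^{-b}$.

Section VI shows how filter outputs follow from this matrix. A query does not return a whole weight vector, since writing one already takes linear time.

We count operations on words of $b^{\mathcal O(1)}$ bits and write $\tilde{\mathcal O}(f)$ for $f\,b^{\mathcal O(1)}$. The implied constants in the upper bounds depend only on $p$.

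**Theorem 1.** *Under A1 and A2, there are deterministic algorithms with $\tilde{\mathcal O}(d)$ setup time and memory that have the following worst-case costs at all times.*

*(a) For any chosen $m\in[1,d]$, each sample costs $\tilde{\mathcal O}(d/m)$, and an arbitrary query at the current time costs $\tilde{\mathcal O}(m)$.*

*(b) Let $V\ge1$ and $k_0$ be given. Suppose that an index $k_n$ with $|k_n-k_{n-1}|\le V$ arrives with sample $n$. Processing the sample and answering the query $k_n$ costs $\tilde{\mathcal O}(\min\{V,\sqrt d\})$.*

In the OMv problem, an $N\times N$ Boolean matrix is given and $N$ Boolean vectors arrive in turn. Each Boolean matrix-vector product must be reported before the next vector arrives. The OMv conjecture [13] states that no bounded-error algorithm does this in total time $\mathcal O(N^{3-\epsilon})$ for a fixed $\epsilon>0$.

**Theorem 2.** *Assume the OMv conjecture. Even for the model (3), with $b=\mathcal O(\log d)$, only eigenvalues requested, and polynomial setup time allowed, no algorithm has either of the following worst-case costs:*

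*(a) $\tilde{\mathcal O}(d^{\beta_1})$ per sample and $\tilde{\mathcal O}(d^{\beta_2})$ per arbitrary query, for constants $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2<1$;*

*(b) $\tilde{\mathcal O}(d^{\beta})$ per sample for the task of Theorem 1(b) with $V=\lceil d^\mu\rceil$, for constants $0<\mu\le1$ and $0\le\beta<\min\{\mu,1/2\}$.*

Increasing $b$ only strengthens the requirements on a query, so we take $b$ larger than a suitable constant. Put

$$h=\lceil\log_2d\rceil,\qquad D=b^3,\qquad \delta=2^{-D}.$$

We call a quantity *moderate* if its spectral norm is at most $2^{\mathcal O(b^2)}$, and *negligible* if it is at most $2^{-\Omega(b^3)}$. The sign $\approx$ denotes a negligible difference. A moderate multiple of a negligible quantity is negligible.

We repeatedly use two standard facts [21]. By Weyl's inequality, a negligible Hermitian perturbation changes each eigenvalue negligibly. By the Davis–Kahan theorem, it also changes $\Pi_k$ negligibly if the gap is at least $2^{-\mathcal O(b)}$.

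## III. ALGORITHM DESCRIPTION

### A. Generator Recursion

Define $H_n=0$ for $n\le0$ and

$$H_n=\lambda H_{n-1}+\left(Sa_{n-1}+\tfrac12Bu_n\right)u_n^T .$$

Induction using (1) and (2) gives

$$\Psi_n-S\Psi_{n-1}S^T=H_nB^T+BH_n^T. \tag{4}$$

Combining (2) and (4) yields $S\Psi_nS^T-\lambda\Psi_n=G_nJG_n^T$, where

$$G_n=[B,\ Sa_n,\ H_n],\qquad J=\begin{bmatrix}0&0&-\lambda I\\0&1&0\\-\lambda I&0&0\end{bmatrix}.$$

By A1 and A2, $\|G_n\|\le2^{\mathcal O(b)}$.

Let $F$ be the unitary Fourier matrix with entries $d^{-1/2}e^{2\pi ij\theta}$. Its columns are indexed by $j=0,\dots,d-1$ and its rows by the *nodes* $\theta\in\{0,1/d,\dots,(d-1)/d\}$. Then $FSF^*$ is diagonal with entries $\omega=e^{2\pi i\theta}$. Writing $G_n(\theta)$ for row $\theta$ of $FG_n$, we obtain

$$(F\Psi_nF^*)_{\theta,\theta'}=G_n(\theta)JG_n(\theta')^*\,\kappa(\theta-\theta'),\qquad \kappa(x)=\frac1{e^{2\pi ix}-\lambda}. \tag{5}$$

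The definitions also give $G_n(\theta)=G_{n-1}(\theta)E_n(\theta)$ with

$$E_n(\theta)=\begin{bmatrix}I&\omega u_n&\tfrac12u_nu_n^T\\0&\omega&u_n^T\\0&0&\lambda I\end{bmatrix}.$$

**Lemma 1.** *Let $t=t'+s$ with $0\le s\le 2^{h+2}$, and let $E=E_{t'+1}\cdots E_t$. Then $E(\theta)$ and*

$$K(\theta,\theta')=\left[E(\theta)JE(\theta')^*-\lambda^sJ\right]\kappa(\theta-\theta') \tag{6}$$

*are trigonometric polynomials of degree at most $s$ in each variable. The norms of their coefficients sum to at most $2^{\mathcal O(b)}$.*

*Proof:* The factors are block triangular with diagonal blocks $I$, $\omega$, and $\lambda I$. Each term of their product contains at most two off-diagonal blocks. Hence the coefficient sum of $E$ is $\mathcal O(1+s^2)$.

With $c_n=[u_n^T,1,0]^T$, direct multiplication gives

$$E_n(\theta)JE_n(\theta')^*-\lambda J=\left(e^{2\pi i(\theta-\theta')}-\lambda\right)c_nc_n^T.$$

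Telescoping shows that

$$K(\theta,\theta')=\sum_{j=1}^s\lambda^{s-j}v_j(\theta)v_j(\theta')^*,\qquad v_j=E_{t'+1}\cdots E_{t'+j-1}\,c_{t'+j}.$$

This proves the claim for $K$. ∎

### B. Merging of Subbands

The *subbands of level* $\ell\in\{0,\dots,h\}$ are the intervals $[j2^{-\ell},(j+1)2^{-\ell})\subseteq[0,1)$. A subband of level $h$ contains at most one node. Subbands without nodes are allowed.

We divide each subband $\mathcal I$ into *cells*. First bisect it. Then keep bisecting the two outermost cells until their length is $\epsilon_0=2^{-b-4}$. The resulting $\mathcal O(b)$ cells have two properties:

- A cell longer than $\epsilon_0$ is at least its own length away from both ends of $\mathcal I$.
- The cells of the two halves of $\mathcal I$ refine the cells of $\mathcal I$.

On a cell $\Delta$ with center $\theta_\Delta$, we use the coordinate $x_\Delta=2(\theta-\theta_\Delta)/|\Delta|\in[-1,1]$.

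For a subband $\mathcal I$ of level $\ell$, let $A_{\mathcal I,t}$ be the principal submatrix of $F\Psi_tF^*$ on the nodes of $\mathcal I$. Its *port matrix* $Y_{\mathcal I,t}$ has one row for each of these nodes. The row at $\theta$ is the concatenation of the vectors

$$1_\Delta(\theta)\,x_\Delta^j\,G_t(\theta),\qquad \Delta\text{ a cell of }\mathcal I,\quad 0\le j\le(\ell+1)D .$$

Every port matrix has norm at most $2^{\mathcal O(b)}$ and at most $q=\mathcal O(b^2D)$ columns.

**Lemma 2.** *Let $\ell<h$ and $t=t'+s$ with $0\le s\le4\cdot2^\ell$. For a subband $\mathcal I$ of level $\ell$ with halves $\mathcal I_1$ and $\mathcal I_2$, put*

$$A=A_{\mathcal I_1,t'}\oplus A_{\mathcal I_2,t'},\qquad Y=Y_{\mathcal I_1,t'}\oplus Y_{\mathcal I_2,t'}.$$

*There are matrices $C_{\mathcal I}=C_{\mathcal I}^*$ and $T_{\mathcal I}$, of norm at most $2^{\mathcal O(b)}$, such that*

$$A_{\mathcal I,t}\approx\lambda^sA+YC_{\mathcal I}Y^*,\qquad Y_{\mathcal I,t}\approx YT_{\mathcal I}. \tag{7}$$

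*They can be computed from $u_{t'+1},\dots,u_t$, for all $\mathcal I$ together, with $\tilde{\mathcal O}(2^\ell)$ operations.*

*Proof:* By (5) and (6), entry $(\theta,\theta')$ of $A_{\mathcal I,t}-\lambda^sA$ equals

$$G_{t'}(\theta)\left[K(\theta,\theta')+\chi\lambda^sJ\kappa(\theta-\theta')\right]G_{t'}(\theta')^*, \tag{8}$$

where $\chi=1$ if the nodes lie in different halves and $\chi=0$ otherwise. For each pair $\Delta,\Delta'$ of cells of the halves, replace the bracket with its Taylor polynomial of total degree $D$ in $(x_\Delta,x_{\Delta'})$. The coefficients form $C_{\mathcal I}$, which is Hermitian because the bracket is a Hermitian kernel. We bound the coefficients and remainders of the two terms separately.

Every exponential in $K$ is a unimodular multiple of $\exp(i\gamma x_\Delta+i\gamma'x_{\Delta'})$ with $|\gamma|,|\gamma'|\le2\pi$. By Lemma 1, the Taylor coefficients of $K$ have sum at most $2^{\mathcal O(b)}$, and the remainder is negligible.

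For the second term, let the cells lie in different halves and put $r=\max\{|\Delta|,|\Delta'|\}$. The poles of $\kappa$ are at $j+i\ln(1/\lambda)/(2\pi)$, $j\in\mathbb Z$. All of them are at least $3r/2$ away from $\theta_\Delta-\theta_{\Delta'}$. For $r>\epsilon_0$, this follows from the first property of the cells. For $r=\epsilon_0$, it follows from $\ln(1/\lambda)\ge2^{-b}$.

Thus $|\kappa|=\mathcal O(1/r)$ on the complex disk of radius $5r/4$ about $\theta_\Delta-\theta_{\Delta'}$, while $\theta-\theta'$ stays within $r$ of its center. Cauchy's estimates give a coefficient sum of $\mathcal O(1/r)$ and a remainder of $\mathcal O((4/5)^D/r)$. Since $r\ge\epsilon_0$ and the matrices have order at most $2^b$, the first relation in (7) follows.

For the second relation, use $G_t(\theta)=G_{t'}(\theta)E(\theta)$ and replace $E$ with its Taylor polynomial of degree $D$ on each cell of the halves. On a subcell $\Delta'\subseteq\Delta$, we have $x_\Delta=\gamma x_{\Delta'}+\gamma'$ with $|\gamma|+|\gamma'|\le1$. Hence $x_\Delta^j$ is a polynomial in $x_{\Delta'}$ whose absolute coefficients sum to at most one. Its product with the Taylor polynomial has degree at most $(\ell+2)D$, which is allowed at level $\ell+1$. The coefficients of these products form $T_{\mathcal I}$.

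To compute the matrices, form $E$ by a balanced product tree using the fast Fourier transform (FFT). The centers of corresponding cells in the $2^{\ell+1}$ halves form an equispaced grid. One FFT gives one derivative of $E$ on one such grid, so $\mathcal O(bD)$ transforms of length $\mathcal O(2^\ell)$ suffice. The Taylor coefficients of $K$ then follow from (6) by multiplying truncated power series, at a cost of $\tilde{\mathcal O}(1)$ per pair of cells. ∎

The rows of $Fa_n$ are those of $FSa_n$ multiplied by $e^{-2\pi i\theta}$. Expanding this factor on the cells of $[0,1)$ gives a fixed matrix $T_{\rm out}$, of norm at most $2^{\mathcal O(b)}$, such that

$$FX_n\approx Y_{[0,1),n}T_{\rm out}. \tag{9}$$

### C. Diagonalization

The next lemma restates the fast secular-equation method of [8]–[11]. We include a proof to obtain a worst-case error bound.

**Lemma 3.** *Let $A$, of order $N\le d$, be a real diagonal matrix plus $\tilde{\mathcal O}(1)$ terms $\pm ww^*$. Let $Y$ have $\tilde{\mathcal O}(1)$ columns, and let all these quantities be moderate. With $\tilde{\mathcal O}(N)$ operations, one can compute a real diagonal $\Lambda$ and a matrix $Y'$ such that $\Lambda\approx U^*AU$ and $Y'\approx U^*Y$ for some unitary $U$.*

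*Proof:* It suffices to treat one term, carrying the remaining vectors along as extra columns of $Y$. Negating $A$ if necessary, write $A=\operatorname{diag}(\mu_j)+ww^*$.

Sort the $\mu_j$ and add $j\delta$ to the $j$th. Replace each $w_j$ of modulus below $\delta$ with $\delta$, and remove the phases of $w$ by a diagonal unitary matrix. The perturbations are negligible, and now $\mu_{j+1}-\mu_j\ge\delta$ and $w_j\ge\delta$.

The eigenvalues $z_j$ are the zeros of

$$\varphi(z)=1+\sum_i\frac{w_i^2}{\mu_i-z}.$$

There is one in each interval $(\mu_j,\mu_{j+1})$, where $\mu_{N+1}=\mu_N+\|w\|^2+1$. If $|z_j-\mu_i|\le\delta/2$, then $\varphi(z_j)=0$ implies

$$\frac{\delta^2}{|z_j-\mu_i|}\le1+\frac{2\|w\|^2}{\delta}.$$

Hence every zero is at least $2\delta^4$ away from every pole. Moreover, $\varphi'\ge\delta^3$ on the intervals.

Therefore, $\mathcal O(D)$ simultaneous rounds of bisection locate all zeros to within any fixed power of $\delta$. They require values of $\varphi$, accurate to a fixed power of $\delta$, at points at least $\delta^4$ away from the poles. The eigenvector matrix has entries

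$$U_{ij}=\frac{w_i}{(\mu_i-z_j)\sqrt{\varphi'(z_j)}},$$

whose denominators are bounded below by a fixed power of $\delta$.

Both the bisection and the product $U^*Y$ thus reduce to evaluating sums $\sum_ic_i(\mu_i-z)^{-e}$, $e\in\{1,2\}$, at $N$ such points. At each of the $\mathcal O(D)$ relevant dyadic scales, compute $\mathcal O(D)$ moments of the $c_i$ about the center of each dyadic interval containing poles. For a given $z$, consider the maximal dyadic intervals whose distance from $z$ is at least their length. They cover all poles, and there are $\mathcal O(1)$ of them per scale. On each, the moment expansion converges geometrically with ratio at most $1/3$. Each point therefore costs $\tilde{\mathcal O}(1)$. ∎

A term $ZCZ^*$ with $C$ Hermitian and $Z$ having few columns has the form required by Lemma 3, because

$$4ZCZ^*=(Z+ZC)(Z+ZC)^*-(Z-ZC)(Z-ZC)^*. \tag{10}$$

### D. Model Reduction

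A *model of level* $\ell$ is a pair $(A,Y)=(\bigoplus A_{\mathcal I},\bigoplus Y_{\mathcal I})$ with one block for each subband of that level. Here $A_{\mathcal I}$ is Hermitian, and $Y_{\mathcal I}$ has the same column labels as a port matrix of $\mathcal I$. The rows need not correspond to nodes.

The reduction receives a model of order $N\le d$ whose blocks satisfy the hypotheses of Lemma 3, and an integer interval $\mathcal K=[k_-,k_+]\subseteq[1,N]$. Put $Q=2^\ell q$.

*Step 1 (diagonalize).* Apply Lemma 3 to each block. Sort all the diagonal entries together and add $j\delta$ to the $j$th. Call the results $\mu_1<\dots<\mu_N$. Set $\mu_j=-\infty$ for $j<1$ and $\mu_j=+\infty$ for $j>N$.

*Step 2 (group).* Define the window

$$W=[\mu_{k_--Q},\ \mu_{k_++Q}].$$

A *shell* consists of the real numbers on one side of $W$ whose distance from $W$ lies in $[2^j\delta,2^{j+1}\delta)$, for some $j\ge0$. The diagonal entries outside $W$ lie in $\mathcal O(D)$ shells. A *group* consists of the coordinates of one subband whose diagonal entries lie in one shell.

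*Step 3 (make banded).* Consider a group with more than $qD$ coordinates, with diagonal matrix $A_g$ and port rows $Y_g$. Change its coordinates by Householder reflections so that $Y_g$ vanishes below row $q$. Then, for $j=1,\dots,q(D-1)$, apply a reflection on the coordinates from $j+q$ onward so that column $j$ of $A_g$ vanishes below row $j+q$. Each reflection preserves the earlier zeros. Call the first $qD$ coordinates the *head* of the group and the others its *tail*.

*Step 4 (truncate).* Delete all tails, and call the resulting model $(\hat A,\hat Y)$. Record the *offset* $\nu$, which is the number of deleted coordinates in shells below $W$.

In Step 3, the transformed $A_g$ is never formed in full. Each of its first $qD$ columns is obtained by applying the stored reflections and the original diagonal matrix to a coordinate vector. The reduction therefore costs $\tilde{\mathcal O}(N+2^\ell)$. The new order satisfies

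$$\hat N\le|\mathcal K|+2Q+\mathcal O(2^\ell qD^2)=|\mathcal K|+\tilde{\mathcal O}(2^\ell). \tag{11}$$

Each block of $\hat A$ is the direct sum of a diagonal matrix and a matrix of order $\mathcal O(qD^2)$. The norms of $A$ and $Y$ increase at most negligibly.

### E. Chains of Models

A *chain* consists of times $t_h\le\dots\le t_0=n$ and integer intervals $[1,d]=\mathcal K_h\supseteq\dots\supseteq\mathcal K_0$, with

$$t_\ell-t_{\ell+1}\le4\cdot2^\ell .$$

Its model of level $h$ consists of the pairs $(A_{\mathcal I,t_h},Y_{\mathcal I,t_h})$, obtained from $G_{t_h}$ and (5). For $\ell=h-1,\dots,0$, its model of level $\ell$ is built in two steps:

1. *Merge* the blocks of the model of level $\ell+1$ using the right-hand sides of (7), with $t'=t_{\ell+1}$ and $t=t_\ell$.
2. *Reduce* the result for the interval $\mathcal K_\ell$ shifted down by the sum of the earlier offsets.

A merge multiplies $\|Y\|$ by at most $2^{\mathcal O(b)}$ and adds at most $2^{\mathcal O(b)}\|Y\|^2$ to $\|A\|$. Since $h\le b$, all the models are moderate. By (10), the merged blocks satisfy the hypotheses of Lemma 3.

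To answer a query $k$ with $k,k+1\in\mathcal K_0$, diagonalize the final model $(\hat A,\hat Y)$ by Lemma 3. With $k'$ equal to $k$ minus the sum of all offsets, return

$$\sigma_{k'}(\hat A),\qquad\sigma_{k'+1}(\hat A),\qquad T_{\rm out}^*\hat Y^*\Pi_{k'}(\hat A)\hat YT_{\rm out}. \tag{12}$$

The model of level $\ell$ uses no sample after $t_\ell$ and does not depend on the rest of the chain. It can therefore be shared by many chains.

## IV. COMPUTATIONAL COMPLEXITY

### A. Upper Bounds

By Lemma 2 and (11), one model of level $\ell<h$ costs

$$\tilde{\mathcal O}\left(2^\ell+|\mathcal K_{\ell+1}|\right). \tag{13}$$

A model of level $h$ costs $\tilde{\mathcal O}(d)$. Indeed, $G_t(\theta)=G_{t-2^h}(\theta)E(\theta)$, and $E$ can be evaluated at all nodes by FFT.

For each multiple $t$ of $2^\ell$, define a *job* $(\ell,t)$ that builds models of level $\ell$ with $t_\ell=t$. Its work is spread evenly over the sample periods $t,\dots,t+2^\ell-1$. For $\ell<h$, it uses the results of job $(\ell+1,t')$, where $t'$ is the largest multiple of $2^{\ell+1}$ with $t'+2^{\ell+1}\le t$. That job has finished before period $t$, and $t-t'\le3\cdot2^\ell$.

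The jobs with $-3\cdot2^\ell<t\le0$ involve only zero data and are done during setup. No earlier job is needed. At any time, we retain the results of $\mathcal O(1)$ jobs per level and the last $\mathcal O(d)$ samples.

*Arbitrary queries.* Let $\ell_0=\lfloor\log_2m\rfloor$, and run only the jobs with $\ell\ge\ell_0$. Job $(\ell,t)$ builds one model for each nonempty interval

$$[j2^\ell,(j+1)2^\ell]\cap[1,d],\qquad 0\le j<2^{h-\ell}. \tag{14}$$

Each such interval lies in one of level $\ell+1$. By (13), a job costs $\tilde{\mathcal O}(d)$. The work per sample is thus $\sum_{\ell\ge\ell_0}\tilde{\mathcal O}(d2^{-\ell})=\tilde{\mathcal O}(d/m)$.

At time $n$, the latest finished job of level $\ell_0$ has $n-t\le2^{\ell_0+1}-2$. For a query $k$, start from its model with $j=\lfloor k/2^{\ell_0}\rfloor$. Complete the chain by taking $t_\ell=n$ and $j=\lfloor k/2^\ell\rfloor$ in (14) for all $\ell<\ell_0$. This is a valid chain with $k,k+1\in\mathcal K_0$, and its completion costs $\tilde{\mathcal O}(m)$.

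*A moving index.* Put $k_t=k_0$ for $t<0$ and run the jobs of all levels. Job $(\ell,t)$ builds a single model, for the interval

$$\{k\in[1,d]:|k-k_t|\le3V2^\ell\}.$$

These intervals are nested because $|k_t-k_{t'}|\le3V2^\ell$. By (13), each level costs $\tilde{\mathcal O}(V)$ per sample. Job $(0,n)$ finishes in period $n$ and answers the query $k_n$. When $V>\sqrt d$, we use the preceding scheme with $m=\sqrt d$ instead.

In both schemes, a job takes $\tilde{\mathcal O}(d)$ time and memory. This establishes all the costs in Theorem 1.

### B. Lower Bounds

*Proof of Theorem 2:* We place a matrix in the input signal row by row, as in lower bounds for dynamic convolution [22]. An initial impulse then makes individual eigenvalues reveal individual entries of a matrix-vector product.

Let $R$ be an $N_1\times N_2$ Boolean matrix with $N_1N_2\le d-3$, and let $\xi\in\{0,1\}^{N_2}$. Use the model (3) with

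$$\lambda=1-2^{-h},\qquad \eta=2^{-5h},\qquad b=21h.$$

Set all samples to zero except

$$x_1=1,\qquad x_{L+(i-1)N_2+c}=\eta R_{ic},\qquad y_{L+N_1N_2+c}=\eta\xi_c ,$$

where $1\le i\le N_1$ and $1\le c\le N_2$. Then $a_j=e_j$ for $1\le j\le L$, and $a_j/\eta$ has entries in $\{0,1\}$ for $j>L$. At any time $n$ with $L+N_1N_2+N_2\le n\le4d$,

$$\Psi_n=\operatorname{diag}(g_1,\dots,g_d)+\eta^2P,\qquad\|P\|=\mathcal O(d^2),$$

where $g_j=\lambda^{n-j}$ for $j\le L$ and $g_d=0$. Since $\lambda^{4d}=\Omega(1)$, the $g_j$ are separated by $\Omega(1/d)$.

The second-order expansion of a simple eigenvalue has a remainder bounded by a constant times the cube of the perturbation divided by the square of the separation. Hence, for $j\le L$,

$$\sigma_{j+1}(\Psi_n)=g_j+\eta^2P_{jj}+\eta^4\sum_{l\ne j}\frac{P_{jl}^2}{g_j-g_l}+\mathcal O(\eta^6d^8). \tag{15}$$

Among the explicit terms, only the one with $l=d$ depends on $\xi$. At $j_i=(N_1-i+1)N_2+1$, we have

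$$P_{j_i,d}=\sum_c\lambda^{\,n-L-N_1N_2-c}R_{ic}\xi_c .$$

This is zero if the $i$th entry of the Boolean product $R\xi$ is zero, and it is $\Omega(1)$ otherwise. Compared with the run in which $\xi=0$, the eigenvalue $\sigma_{j_i+1}$ therefore changes by $\mathcal O(\eta^4/d^2)$ in the first case and by $\Omega(\eta^4)$ in the second. The accuracy $2^{-b}\le\eta^4/d$ distinguishes the two cases for large $d$.

Load $R$ once and record the answers for $\xi=0$. For each new $\xi$, feed its $N_2$ samples, make the $N_1$ queries, and undo the changes to memory.

For (a), choose $\mu$ with $\beta_2<\mu<1-\beta_1$, and take $N_2=\lfloor d^\mu\rfloor$ and $N_1=\lfloor(d-3)/N_2\rfloor$. One product costs $\tilde{\mathcal O}(N_2d^{\beta_1}+N_1d^{\beta_2})$.

For (b), take $N_1=N_2=\min\{V,\lfloor\sqrt{d-3}\rfloor\}$. Hold the index at $N_2+2$ until $\xi$ has been fed. Then visit the other indices $j_i+1$, which are $N_2\le V$ apart, feeding one zero sample for each. One product costs $\tilde{\mathcal O}(N_2d^\beta)$.

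In both cases, $N_1N_2\ge d^{\Omega(1)}$, and a product costs $\mathcal O((N_1N_2)^{1-\epsilon})$ for a constant $\epsilon\in(0,1)$.

Given an $N\times N$ OMv instance, let $d$ be a power of $N$ small enough that preparing one matrix $R$ costs $\mathcal O(N)$. Split the instance into $\mathcal O(N^2/(N_1N_2))$ tiles and treat each as above. The total time is $\mathcal O(N^3(N_1N_2)^{-\epsilon})=N^{3-\Omega(1)}$, contradicting the conjecture. For a bounded-error algorithm, take medians over $\mathcal O(\log N)$ independent copies. ∎

## V. PERFORMANCE ANALYSIS

It remains to prove that (12) has the required accuracy.

### A. Accuracy of the Reduction

In the following lemma, $\alpha$ accounts for future forgetting, and $C$ accounts for the future data and the coupling between subbands. The reduction uses neither.

**Lemma 4.** *Let $(\hat A,\hat Y)$ and $\nu$ result from reducing $(A,Y)$ for $\mathcal K$. Then $\mathcal K-\nu\subseteq[1,\hat N]$. For any $\alpha\in(0,1]$ and any moderate Hermitian $C$, put*

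$$M=\alpha A+YCY^*,\qquad\hat M=\alpha\hat A+\hat YC\hat Y^* .$$

*For every $k\in\mathcal K$,*

$$\sigma_k(M)\approx\sigma_{k-\nu}(\hat M). \tag{16}$$

*If also $k+1\in\mathcal K$ and $\sigma_{k+1}(M)-\sigma_k(M)\ge2^{-2b}$, then*

$$Y^*\Pi_k(M)Y\approx\hat Y^*\Pi_{k-\nu}(\hat M)\hat Y. \tag{17}$$

*Proof:* Steps 1–3 consist of unitary changes of coordinates and negligible perturbations. We may therefore let $(A,Y)$ denote the model after Step 3.

For $\tau\in[0,1]$, obtain $A(\tau)$ from $A$ by multiplying the entries between heads and tails by $\tau$. Put

$$M(\tau)=\alpha A(\tau)+YCY^*,\qquad Z=A(1)-A(0).$$

*The eigenvalues stay in the window.* Consider a group whose shell has center $c$ and half-length $\rho$. The distance from $c$ to $W$ is $3\rho$. The block $A_g(\tau)$ is a convex combination of $A_g$ and its block-diagonal part with respect to the head and tail. Hence

$$\|A_g(\tau)-cI\|\le\|A_g-cI\|\le\tfrac32\rho. \tag{18}$$

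In exact arithmetic the last bound is $\rho$; the margin is reserved for rounding.

It follows that $A(\tau)$ has the same eigenvalues in $W$, and the same number below $W$, for all $\tau$. Since $YCY^*$ has rank at most $Q$, interlacing gives

$$\alpha\sigma_{k-Q}(A(\tau))\le\sigma_k(M(\tau))\le\alpha\sigma_{k+Q}(A(\tau)).$$

Therefore,

$$\sigma_k(M(\tau))\in\alpha W\qquad\text{for all }k\in\mathcal K,\ \tau\in[0,1]. \tag{19}$$

Since $Y$ vanishes on the tails, $M(0)$ is the direct sum of $\hat M$ and $\alpha$ times the tail blocks. By (18), the latter contribute $\nu$ eigenvalues below $\alpha W$ and none in $\alpha W$. Hence $\mathcal K-\nu\subseteq[1,\hat N]$, and (16) and (17) are equalities when $M$ is replaced with $M(0)$, whenever the projectors are defined. It remains to compare $M(0)$ with $M(1)$.

*The relevant vectors are small on the tails.* Suppose that

$$(M(\tau)-\alpha z)x\in\operatorname{range}Y,\qquad\operatorname{Re}z\in W. \tag{20}$$

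Then $(A(\tau)-z)x\in\operatorname{range}Y$, whatever $C$ is. On a group with a tail, put

$$R_g=\frac{A_g(\tau)-cI}{z-c},\qquad f=(I-R_g)x_g .$$

The vector $f$ is supported on the first $q$ coordinates of the group, and $\|R_g\|\le1/2$ by (18). We have the identity

$$x_g=\sum_{j=0}^{D-1}R_g^jf+R_g^Dx_g .$$

By the band structure, $R_g^jf$ is supported on the first $q(j+1)$ coordinates for $j<D$. The sum therefore vanishes on the tail, and the tail part of $x_g$ has norm at most $\delta\|x_g\|$.

Summing squares over the groups bounds the whole tail part of $x$ by $\delta\|x\|$. The matrix $Z$ only connects heads with tails, and $\|Z\|\le\|A\|$. Thus any two vectors satisfying (20), possibly with different $\tau$ and $z$, obey

$$|x^*Zx'|\le2\delta\|A\|\,\|x\|\,\|x'\|. \tag{21}$$

*Eigenvalues.* For $k\in\mathcal K$, the function $\sigma_k(M(\tau))$ is continuous and piecewise analytic. Except at finitely many points, its derivative is $\alpha x^*Zx$ for a corresponding unit eigenvector $x$. By (19), this vector satisfies (20). Integrating (21) gives

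$$|\sigma_k(M(1))-\sigma_k(M(0))|\le2\delta\|A\|,$$

which proves (16).

*Projectors.* Let $\zeta$ be the midpoint of $\sigma_k(M(1))$ and $\sigma_{k+1}(M(1))$. It lies in $\alpha W$. By the preceding bound, its distance from the spectra of $M(0)$ and $M(1)$ is at least $g=2^{-2b-2}$, and each matrix has exactly $k$ eigenvalues below it.

For real $\sigma\ne\zeta$, the principal value of $\int(\sigma-\zeta-iy)^{-1}dy$ is $\pi\operatorname{sign}(\sigma-\zeta)$. The resolvent identity therefore gives

$$\Pi_k(M(1))-\Pi_k(M(0))=\frac{\alpha}{2\pi}\int_{-\infty}^\infty(M(1)-\zeta-iy)^{-1}Z\,(M(0)-\zeta-iy)^{-1}dy .$$

Every vector of the form $(M(\tau)-\zeta\pm iy)^{-1}Yv$ satisfies (20) and has norm at most $\|Yv\|/\sqrt{g^2+y^2}$. Applying (21) under the integral yields

$$\left\|Y^*\left[\Pi_k(M(1))-\Pi_k(M(0))\right]Y\right\|\le\frac{\delta\|A\|\|Y\|^2}{g}.$$

This is negligible, which proves (17). ∎

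### B. Accuracy of the Answers

Fix a chain that ends at time $n$, with $k,k+1\in\mathcal K_0$. For a model $(A,Y)$ of level $\ell$, define its *completion* by performing the remaining merges of the chain without any reduction, and then multiplying the port matrix by $T_{\rm out}$. By induction on $\ell$, the completion has the form

$$\left(\lambda^{n-t_\ell}A+Y\mathcal C_\ell Y^*,\ \ Y\mathcal T_\ell\right), \tag{22}$$

where $\mathcal C_\ell=\mathcal C_\ell^*$ and $\mathcal T_\ell$ do not depend on $(A,Y)$. They are sums of at most $h+1$ products of $\mathcal O(h)$ matrices of norm at most $2^{\mathcal O(b)}$, so they are moderate. Hence a negligible change in a moderate model changes its completion negligibly.

First consider the unreduced models $(\bigoplus A_{\mathcal I,t_\ell},\bigoplus Y_{\mathcal I,t_\ell})$. By Lemma 2, their completions at consecutive levels differ negligibly. By (9), the completion at level $0$ is negligibly close to $(F\Psi_nF^*,FX_n)$. The same is therefore true at level $h$, where the algorithm starts.

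Now follow the computed models from level $h$ to level $0$. A merge leaves the completion unchanged. For a reduction, apply Lemma 4 with $\alpha=\lambda^{n-t_\ell}$ and $C=\mathcal C_\ell$. After the indices are shifted by the offset, the two queried eigenvalues of the completion change negligibly. There are $h$ reductions, so the eigenvalues in (12) have negligible error. No gap has been used.

If the gap of $\Psi_n$ at $k$ is at least $2^{-b}$, the corresponding gap of every completion is then at least $2^{-2b}$. Thus (17) applies at every reduction. Multiplying it by $\mathcal T_\ell^*$ and $\mathcal T_\ell$ and adding the errors shows that the matrix in (12) is negligibly close to $X_n^T\Pi_k(\Psi_n)X_n$. A negligible error is below $2^{-b}$.

### C. Finite-Precision Effects

Words of $\mathcal O(bD)$ bits suffice. There are four sources of rounding error.

1. In Lemma 2, the product tree has depth $\mathcal O(b)$, and its partial products are bounded by Lemma 1. The Taylor coefficients of $\kappa$ up to order $D$ at any real point are at most $2^{\mathcal O(bD)}$. The errors in $C_{\mathcal I}$, in $T_{\mathcal I}$, and in the merges are therefore negligible.

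2. Lemma 3 requires only accuracies that are fixed powers of $\delta$. With the moments scaled by the lengths of their intervals, $\mathcal O(D)$ bits provide them.

3. In Step 3, the stored Householder vectors define an exactly unitary matrix. The computed columns, including the entries set to zero, agree with the exactly transformed ones to within $\delta^3$. After the head is symmetrized, the result is exact for a Hermitian perturbation of $A_g$ and a perturbation of $Y_g$, both of norm at most $\delta^2$. These are negligible, and (18) holds because $\rho\ge\delta/2$.

4. The only quantity carried forward indefinitely is $FH_t$, since we recompute $FB$ and $FSa_t$ from the stored samples. An error in $FH_t$ is multiplied by $\lambda^{2^h}\le1-2^{-b}$ in the next job of level $h$. The accumulated error is thus at most $2^b$ times the error of one job.

None of these bounds depends on $n$. Together with Section IV-A, this completes the proof of Theorem 1. ∎

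## VI. APPLICATIONS

### A. Truncated Total Least-Squares

For the model (3), write $\Pi=\Pi_k(\Psi_n)$. When $\Pi e_d\ne0$, the truncated TLS weight vector $w_{n,k}$ is defined by [2]

$$\begin{bmatrix}w_{n,k}\\-1\end{bmatrix}=-\frac{\Pi e_d}{e_d^T\Pi e_d}.$$

Up to the weighting of the output, the case $k=1$ is the estimate approximated in [3]–[5].

**Corollary 1.** *Assume A1 and A2. Suppose that the gap of $\Psi_n$ at $k$ is at least $2^{-b}$ and that $w_{n,k}$ exists with $\|w_{n,k}\|\le2^b$. Within the costs of Theorem 1, the filter output $[x_{n+1},\dots,x_{n-L+2}]\,w_{n,k}$ is available to accuracy $2^{-b}$ as soon as $x_{n+1}$ arrives.*

*Proof:* Let $a$ be $a_{n+1}$ with its last entry set to zero. It equals $Sa_n+Bu$ for a known bounded vector $u$. The output is $-a^T\Pi e_d/(e_d^T\Pi e_d)$, whose numerator and denominator are read from $X_n^T\Pi X_n$. The numerator is at most $\sqrt d$ in magnitude, and

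$$e_d^T\Pi e_d=\frac1{1+\|w_{n,k}\|^2}\ge2^{-2b-1}.$$

It suffices to apply Theorem 1 with $b$ replaced by a constant multiple of itself. ∎

### B. Automatic Rank Selection

The minor subspace is often chosen by comparing the eigenvalues with a noise threshold. Its dimension may then range over all of $0,\dots,d$, but the shift structure prevents it from moving quickly.

**Corollary 2.** *Assume A1 and A2, and fix an $\mathcal O(b)$-bit threshold $\vartheta>0$. With $\tilde{\mathcal O}(1)$ operations per sample, one can maintain $k_n\in\{0,\dots,d\}$ such that*

$$\sigma_{k_n}(\Psi_n)\le\vartheta+2^{-b},\qquad\sigma_{k_n+1}(\Psi_n)\ge\vartheta-2^{-b}, \tag{23}$$

*and answer the query $k_n$ whenever $1\le k_n<d$.*

*Proof:* The quadratic form of the right-hand side of (4) vanishes on $\ker B^T$, which has codimension $p$. The min-max principle gives

$$\sigma_{j-p}(\Psi_{n-1})\le\sigma_j(\Psi_n)\le\sigma_{j+p}(\Psi_{n-1}).$$

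Start with $k_0=d$. If (23) holds at time $n-1$ with index $k$, then

$$\sigma_{k-p}(\Psi_n)\le\vartheta+2^{-b},\qquad \sigma_{k+p+1}(\Psi_n)\ge\vartheta-2^{-b}.$$

Let $k_n$ be the largest index in $[k-p+1,k+p]$ whose computed eigenvalue is at most $\vartheta$, or $k-p$ if there is none. Indices outside $[1,d]$ take their conventional infinite values. Then (23) holds at time $n$, and $|k_n-k_{n-1}|\le p$.

The required answers come from $2p+1$ copies of the algorithm of Theorem 1(b) with $V=p$. At time $n$, they follow the indices $k_{n-1}+j$, $|j|\le p$, clipped to $[1,d-1]$. ∎

## VII. CONCLUSION

For a fixed number of delay lines carrying bounded fixed-point data, we showed that the whole spectrum of the exponentially weighted covariance matrix can be kept available in sublinear time per sample. The eigenvalues need no gap, and the cost of the projections depends only polylogarithmically on the gap. Up to factors polynomial in the precision, the product of the update and query costs is $d$, and following an index of speed $V$ costs $\min\{V,\sqrt d\}$. Under the OMv conjecture, neither worst-case exponent can be lowered. The cost of tracking is thus governed by how fast the subspace dimension changes and does not depend on its size. We did not optimize the large power of $b$ in the bounds, and we make no claim of a speed advantage over the linear-time recursions at customary filter lengths.

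## REFERENCES

[1] G. H. Golub and C. F. Van Loan, "An analysis of the total least squares problem," *SIAM J. Numer. Anal.*, vol. 17, 1980.

[2] R. D. Fierro, G. H. Golub, P. C. Hansen, and D. P. O'Leary, "Regularization by truncated total least squares," *SIAM J. Sci. Comput.*, vol. 18, 1997.

[3] C. E. Davila, "An efficient recursive total least squares algorithm for FIR adaptive filtering," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[4] D.-Z. Feng, X.-D. Zhang, D.-X. Chang, and W. X. Zheng, "A fast recursive total least squares algorithm for adaptive FIR filtering," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[5] R. Arablouei, K. Doğançay, and S. Werner, "Recursive total least-squares algorithm based on inverse power method and dichotomous coordinate-descent iterations," arXiv:1408.6141, 2014.

[6] B. Yang, "Projection approximation subspace tracking," *IEEE Trans. Signal Process.*, vol. 43, 1995.

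[7] R. Badeau, G. Richard, and B. David, "Fast and stable YAST algorithm for principal and minor subspace tracking," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[8] J. R. Bunch, C. P. Nielsen, and D. C. Sorensen, "Rank-one modification of the symmetric eigenproblem," *Numer. Math.*, vol. 31, 1978.

[9] M. Gu and S. C. Eisenstat, "A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem," *SIAM J. Matrix Anal. Appl.*, vol. 16, 1995.

[10] J. Vogel, J. Xia, S. Cauley, and V. Balakrishnan, "Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions," *SIAM J. Sci. Comput.*, vol. 38, 2016.

[11] X. Ou and J. Xia, "SuperDC: Stable superfast divide-and-conquer eigenvalue decomposition," arXiv:2108.04209, 2021.

[12] D. T. M. Slock and K. Maouche, "The fast subsampled-updating recursive least-squares (FSU RLS) algorithm for adaptive filtering based on displacement structure and the FFT," *Signal Process.*, vol. 40, 1994.

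[13] M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak, "Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture," in *Proc. ACM STOC*, 2015.

[14] S. Jiang, B. Peng, and O. Weinstein, "The complexity of dynamic least-squares regression," arXiv:2201.00228, 2022.

[15] T. Kailath and A. H. Sayed, "Displacement structure: Theory and applications," *SIAM Rev.*, vol. 37, 1995.

[16] S. Chandrasekaran, M. Gu, X. Sun, J. Xia, and J. Zhu, "A superfast algorithm for Toeplitz systems of linear equations," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[17] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[18] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[19] W. G. Gardner, "Efficient convolution without input-output delay," *J. Audio Eng. Soc.*, vol. 43, 1995.

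[20] J. K. Bennighof and R. B. Lehoucq, "An automated multilevel substructuring method for eigenspace computation in linear elastodynamics," *SIAM J. Sci. Comput.*, vol. 25, 2004.

[21] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.

[22] G. S. Frandsen, J. P. Hansen, and P. B. Miltersen, "Lower bounds for dynamic algebraic problems," *Inf. Comput.*, vol. 171, 2001.
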